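# A short proof of the competitive ratio of aggregate max in windowed streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the aggregate max problem, an online algorithm stores at most $k$ of the last $n$ items of a stream and earns, at every step, the largest value it stores. Becchetti and Koutsoupias showed that for large windows the competitive ratio is $1+\Theta(1/k)$. We give short counting proofs of both halves of their theorem. For every $k\ge1$ and $n\ge 2k$, a coin toss between two streams shows that no randomized algorithm has ratio below $1+\frac1{60k}$, even against an offline algorithm with the same memory. For every $k\ge2$, counting the steps spent above each threshold shows that their partition-greedy algorithm is $\frac{k}{k-1}$-competitive, even against unlimited memory.

## 1 Introduction

In the sliding window model, items arrive one at a time and remain relevant for $n$ steps. A device with room for only $k<n$ items cannot always hold the largest relevant one. On a decreasing stream, for instance, every item eventually becomes the maximum of the window, but some items must be discarded before that happens.

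Becchetti and Koutsoupias [2] proposed to evaluate such a device by its *aggregate max*, the sum over time of the largest value in memory, and to compare it with an algorithm that knows the future. Their main theorem says that the competitive ratio is $1+\Theta(1/k)$, and it has two parts:

- For large $n$ and $k$, every randomized online algorithm has ratio at least $1+\frac1{66k}+O(\frac1{k^2})$ against an offline algorithm with $k$ slots.
- For $k\ge2$, the deterministic algorithm *partition-greedy* is $\frac{k}{k-1}$-competitive against an offline algorithm with unlimited memory.

**Our contributions.** We give simpler proofs of both parts.

The lower bound in [2] uses a decreasing stream with a uniformly random stopping time. Its proof passes to a continuous limit, chooses a quadratic profile, finds the optimal online strategy through a change of variable, and integrates the gain of an offline strategy. We keep the idea of a decreasing stream that stops at random, but use only two stopping times. We choose $2k$ values so that, whichever of them the algorithm discards, we can charge it the same expected loss. The online algorithm must discard at least $k$ values, so there is nothing to optimize. The argument is discrete and gives $1+\frac1{60k}$ for all $k\ge 1$ and $n\ge2k$, with no error term.

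The upper bound in [2] splits time into residue classes, matches online values to optimal values by induction, and sums the resulting inequalities with a correction at the end of the stream. We use only the fact that partition-greedy retains every item, or one at least as good, for a $1-1/k$ fraction of the item's lifetime. One count per threshold then finishes the proof, and $k$ need not divide $n$.

**Related work.** The sliding window model is due to Datar, Gionis, Indyk and Motwani [4]. The competitive approach of [2] was later applied to the frequent items problem by Giannakopoulos and Koutsoupias [5] and by Boyar, Larsen and Maiti [3]. We know of no proof of the aggregate max theorem other than the original one.

The algorithm, its tight example, and the device of repeating the hard input all come from [2]. We also use two standard ideas. Averaging over a random input is the easy direction of Yao's principle [6]. Splitting values by thresholds is the layer-cake formula, and a reduction in the same spirit for online algorithms is the zero-one principle of Azar and Richter [1]. The proofs below do not rely on any result from these papers.

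## 2 Model and notation

**Streams and memory.** A stream is a finite sequence $a_1,\dots,a_T$ of items, which we identify with their values. Values are nonnegative integers (Section 4 treats other ranges). The item $a_s$ arrives at time $s$ and is *alive* at times $s,\dots,s+n-1$. An algorithm has $k$ slots, each holding at most one alive item. At time $t$ it may discard items and may store $a_t$. An item that is discarded, or not stored on arrival, is lost for good. An online algorithm knows neither the future items nor $T$.

**Objective function.** Let $g_t$ be the largest value in memory after the update at time $t$, or $0$ if the memory is empty. Let $m_t$ be the largest value alive at time $t$. We write

$$\mathrm{ALG}=\sum_{t=1}^T g_t,\qquad \mathrm{MAX}=\sum_{t=1}^T m_t .$$

The *gain* of the algorithm is $\mathrm{ALG}$. Its *loss* at time $t$ is $m_t-g_t\ge0$, and its total loss is $\mathrm{MAX}-\mathrm{ALG}$.

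**Competitive analysis.** Let $\mathrm{OPT}$ be the best gain of an offline algorithm with $k$ slots. With unlimited memory the best gain is $\mathrm{MAX}$, so $\mathrm{OPT}\le\mathrm{MAX}$. An online algorithm is *$c$-competitive*, for $c\ge1$, if $\mathrm{OPT}\le c\cdot E[\mathrm{ALG}]$ on every stream, where the expectation is over its random choices. Its *competitive ratio* is the infimum of such $c$.

## 3 Competitive analysis of aggregate max

We start with the lower bound, which holds against $\mathrm{OPT}$. We then prove the upper bound, which holds against $\mathrm{MAX}$.

### 3.1 Randomized lower bound

Some assumption on $n$ is needed, since for $n\le k$ the whole window fits in memory.

**Theorem 1.** *Let $k\ge1$ and $n\ge2k$. No randomized online algorithm with $k$ slots has competitive ratio less than $1+\frac1{60k}$.*

*Proof.* Write $n=2kd+r$ with $d\ge1$ and $0\le r<2k$. Divide the times $1,\dots,n$ into consecutive blocks $B_1,\dots,B_{2k}$, each of length $d$ except the last, which has length $d+r$. Every item of $B_i$ has value $v_i$, where

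$$(v_1,\dots,v_{2k})=(\underbrace{3k,\ 3k-1,\ \dots,\ 2k+1}_{k\text{ values}},\ \underbrace{2k,\ 2k-2,\ \dots,\ 2}_{k\text{ values}}).$$

All later items have value $v_{2k+1}=0$. A fair coin decides whether the stream is *short*, with $T=n-1+kd$, or *long*, with $T=2n-1$.

Let *phase $i$* consist of the times $s+n-1$ with $s\in B_i$. During this phase the oldest alive item belongs to $B_i$, so $m_t=v_i$. The first phase starts at time $n$, and before that $m_t=3k$. The short stream ends with phase $k$ and the long one with phase $2k$. Thus phase $i$ takes place with probability $p_i=1$ if $i\le k$ and $p_i=\frac12$ if $i>k$. The values were chosen so that

$$p_i\,(v_i-v_{i+1})=1\qquad\text{for } i=1,\dots,2k. \tag{1}$$

*The expected online loss is at least $kd$.* Fix the random choices of the algorithm. Its memory at time $n$ does not depend on the coin, and at least $k$ of the $2k$ blocks have no item in it. If $B_i$ is such a block, then $g_t\le v_{i+1}$ throughout phase $i$, because the earlier blocks have expired. By (1), each of these phases contributes at least $d$ to the expected loss. This holds for every setting of the random choices, and hence on average.

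*The expected offline loss is at most $\frac34kd$.* On the short stream, give each of $B_1,\dots,B_k$ a slot that holds the latest item of that block until it expires. Nothing is lost.

On the long stream, keep the last item of each of $B_2,B_4,\dots,B_{2k}$ until it expires. The last of these items arrives only at time $n$, so its slot can hold $a_1$ before then. A loss now occurs only in the odd phases, where phase $i$ loses $d(v_i-v_{i+1})$. The $2k$ differences $v_i-v_{i+1}$ are nondecreasing and sum to $3k$, so those with odd $i$ sum to at most $\frac32k$. The loss is therefore at most $\frac32kd$, and it is incurred with probability $\frac12$.

*The ratio.* The two loss bounds give

$$E[\mathrm{OPT}]-E[\mathrm{ALG}]\ \ge\ kd/4. \tag{2}$$

The numbers $p_iv_i$ are $3k,\dots,2k+1$ followed by $k,\dots,1$, and they sum to $k(3k+1)$. Hence $E[\mathrm{MAX}]=3k(n-1)+k(3k+1)d+r$. Subtracting the online loss, and using $r<2k$ and $n<4kd$, we obtain

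$$E[\mathrm{ALG}]\ \le\ 3k(n+kd)-(3k-r)\ <\ 15k^2d. \tag{3}$$

A $c$-competitive algorithm satisfies $E[\mathrm{OPT}]\le c\,E[\mathrm{ALG}]$, by averaging over the two streams. So (2) and (3) give

$$c-1\ \ge\ \frac{kd/4}{15k^2d}=\frac1{60k}.\qquad\square$$

### 3.2 Deterministic upper bound

We recall the partition-greedy algorithm of [2]. Time is divided into the parts

$$P_j=\{t:\ (j-1)n/k<t\le jn/k\},\qquad j=1,2,\dots,$$

and part $P_j$ uses slot $j \bmod k$. The first item of a part overwrites the slot. Each later item of the part replaces the stored item if it is at least as large.

A part has at most $\lceil n/k\rceil$ elements, and $P_{j+k}=P_j+n$. So if a part starts at time $u$, the next part to use its slot starts at time $u+n$. In particular, every stored item is alive.

**Theorem 2.** *Let $k\ge2$ and $n\ge1$. On every stream, partition-greedy satisfies $\mathrm{MAX}\le\frac{k}{k-1}\,\mathrm{ALG}$.*

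*Proof.* Put $L=n+1-\lceil n/k\rceil$, so that $\frac{k-1}{k}\,n<L\le n$. Suppose that $a_s$ arrives in a part starting at time $u$. The slot of this part holds a value of at least $a_s$ from time $s$ through time $u+n-1$. Since $s\le u+\lceil n/k\rceil-1$, we have

$$g_t\ge a_s\qquad\text{whenever } s\le t<s+L \text{ and } t\le T. \tag{4}$$

Fix a threshold $\theta>0$ and cut the stream just before each item of value at least $\theta$. Before the first cut, $m_t<\theta$. Every other piece begins with its only item of value at least $\theta$. If such a piece has length $\ell$, then $m_t\ge\theta$ at exactly $\min(\ell,n)$ of its steps. By (4), $g_t\ge\theta$ at no fewer than $\min(\ell,L)\ge\frac Ln\min(\ell,n)$ of its steps. Adding over the pieces gives

$$\#\{t: g_t\ge\theta\}\ \ge\ \frac Ln\,\#\{t: m_t\ge\theta\}. \tag{5}$$

Summing (5) over $\theta=1,2,\dots$ yields $\mathrm{ALG}\ge\frac Ln\,\mathrm{MAX}\ge\frac{k-1}{k}\,\mathrm{MAX}$. $\square$

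The single-item example of [2] shows that the factor $L/n$ is exact. Take $T=2n-1$, $a_n=1$, and all other values $0$. The part containing time $n$ starts at time $L$, so $\mathrm{ALG}=L$, while $\mathrm{OPT}=n$. The competitive ratio of partition-greedy is therefore $n/L$, which tends to $k/(k-1)$ as $n\to\infty$.

## 4 Variants of the model

We check that the bounds also hold under other common conventions.

### 4.1 Additive constants

Theorem 1 remains true if $c$-competitiveness only requires $\mathrm{OPT}\le c\,E[\mathrm{ALG}]+b$ for a constant $b$. To see this, concatenate $N$ independent copies of the random stream.

Each copy starts with the largest value $3k$, and from its $n$-th step on only its own items are alive. So the values $m_t$ within a copy are the same as before. The online memory at the $n$-th step of a copy is independent of that copy's coin, and the offline algorithm can empty its memory whenever a new copy begins. Both loss bounds thus hold in every copy, and the bounds in (2) and (3) are multiplied by $N$. We get $Nkd/4\le 15(c-1)Nk^2d+b$, and let $N\to\infty$.

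### 4.2 Other ranges of values

Theorem 2 holds for nonnegative real values: integrate (5) over $\theta>0$ instead of summing.

The proof of Theorem 1 uses the value $0$, as does the construction in [2], but the theorem also holds for positive integer values. Add $\frac1{2n}$ to each of $v_1,\dots,v_{2k+1}$. The differences $v_i-v_{i+1}$ are unchanged, and so are both loss bounds. The quantity $\mathrm{MAX}$ grows by less than $1$, which the term $3k-r$ in (3) absorbs. Multiplying all values by $2n$ makes them positive integers and changes no ratio.

## 5 Conclusions and open problems

For all $k\ge2$ and $n\ge2k$, the best competitive ratio for aggregate max lies between

$$1+\frac1{60k}\qquad\text{and}\qquad 1+\frac1{k-1}.$$

This holds for both deterministic and randomized algorithms, and whether the offline algorithm has $k$ slots or unlimited memory.

We chose the hard streams for simplicity and did not optimize the constant. When $2k$ divides $n$, the middle expression in (3) is less than $9k^2d$, and the lower bound improves to $1+\frac1{36k}$. Our arguments leave open the exact coefficient of $1/k$ for large windows, and whether it depends on the memory of the offline algorithm.

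## References

1. Yossi Azar and Yossi Richter. The zero-one principle for switching networks. In *Proc. of the 36th ACM Symposium on Theory of Computing (STOC)*, 2004.
2. Luca Becchetti and Elias Koutsoupias. Competitive analysis of aggregate max in windowed streaming. In *Proc. of the 36th International Colloquium on Automata, Languages and Programming (ICALP)*, pages 156–170, 2009.
3. Joan Boyar, Kim S. Larsen, and Abyayananda Maiti. The frequent items problem in online streaming under various performance measures. arXiv:1306.0771, 2013.
4. Mayur Datar, Aristides Gionis, Piotr Indyk, and Rajeev Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6):1794–1813, 2002.
5. Yiannis Giannakopoulos and Elias Koutsoupias. Competitive analysis of maintaining frequent items of a stream. *Theoretical Computer Science*, 562:23–32, 2015.
6. Andrew C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. In *Proc. of the 18th IEEE Symposium on Foundations of Computer Science (FOCS)*, pages 222–227, 1977.
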